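# A Short Convergence Proof for Variance Reduced Stochastic Subspace Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozak, Becker, Doostan and Tenorio gave linear convergence rates for variance reduced stochastic subspace descent under two rules for weighting the control variate. We prove both rates, and almost sure convergence, by one short argument. It measures distance to a point between the minimizer and the stored iterate. The one-step estimate then becomes a weighted average of two copies of an elementary inequality for smooth convex functions. The proof gives a smaller contraction factor on a larger range of parameters, and it avoids two gaps in the original argument. The guarantees for basic stochastic subspace descent follow in a few more lines.

## 1. Introduction

The problem of interest is

$$
\min_{\mathbf x\in\mathbb R^d} f(\mathbf x), \tag{1.1}
$$

where $\nabla f$ is $\lambda$-Lipschitz and costs much more to compute than a few directional derivatives. Stochastic subspace descent (SSD) uses $\ell$ directional derivatives per step:

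$$
\mathbf x_{k+1}=\mathbf x_k-\alpha\,\mathbf P_k\mathbf P_k^\top\nabla f(\mathbf x_k). \tag{1.2}
$$

Here $\mathbf P_k$ is a random $d\times\ell$ matrix with $\mathbb E\,\mathbf P_k\mathbf P_k^\top=\mathbf I_d$ and $\mathbf P_k^\top\mathbf P_k=\rho\,\mathbf I_\ell$, where $\rho=d/\ell$.

Kozak, Becker, Doostan and Tenorio [6] introduced a variance reduced version, VRSSD. Every $m$ steps it stores a *snapshot* $\tilde{\mathbf x}$ and the gradient $\mathbf h=\nabla f(\tilde{\mathbf x})$. From a point $\mathbf x$ with gradient $\mathbf g$ it moves to $\mathbf x^+=\mathbf x-\alpha\mathbf v$, where

$$
\mathbf v=\mathbf P\mathbf P^\top\mathbf g-\eta\,(\mathbf P\mathbf P^\top-\mathbf I)\mathbf h. \tag{1.3}
$$

They consider two rules for the weight $\eta$. We attach a number $\theta$ to each:

$$
\text{(i)}\quad \eta=1,\ \ \theta=\alpha\lambda(\rho-1);
\qquad\qquad
\text{(ii)}\quad \eta=\frac{\mathbf g^\top\mathbf h}{\|\mathbf h\|^2},\ \ \theta=0. \tag{1.4}
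$$

In rule (ii) we set $\eta=0$ if $\mathbf h=\mathbf 0$. Their main theorem [6, Theorem 2.7] concerns $\gamma$-strongly convex $f$ and $\rho>2$. It states that, under either rule, if

$$
\beta=\frac{1}{1-\alpha\lambda\rho}\left(\theta+\frac1{\alpha\gamma m}\right)<1, \tag{1.5}
$$

then the expected objective error at the $s$-th snapshot is at most $\beta^s$ times the initial error, and the snapshots converge almost surely to the minimizer $\mathbf x_*$. The condition $\alpha\lambda\rho<1$ is implicit, since otherwise $\beta$ is negative or undefined.

Our proof starts from the observation that $\alpha\lambda\,\mathbb E\|\mathbf v\|^2$ is at most an average, with weights $1-\theta$ and $\theta$, of the squared distances from $\mathbf g$ to $\nabla f(\mathbf x_*)$ and to $\nabla f(\tilde{\mathbf x})$. We therefore track the distance from the iterates to the matching average of points,

$$
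\mathbf z=(1-\theta)\,\mathbf x_*+\theta\,\tilde{\mathbf x}.
$$

The point $\mathbf z$ appears only in the analysis. The algorithm is unchanged.

### 1.1. Related work

*Subspace descent.* The proof in [6] tracks the distance to $\mathbf x_*$ and treats the two rules separately. It leaves two points unresolved. For rule (i), it discards a sum of inner products $\mathbf g^\top\mathbf h$ without establishing its sign. For both rules, it averages over inner iterates $0,\dots,m-1$, whereas the algorithm samples from iterates $1,\dots,m$. The same authors' later paper [7] studies SSD without variance reduction. The related method SVRCD [2, 3] refreshes its stored gradient at random times, so its guarantees concern a different algorithm.

*The SVRG argument.* The model for [6] is Johnson and Zhang's analysis of the stochastic variance reduced gradient method [4]; see [8] for a recent concise account. This is the simplest argument we know for a result of this kind. It splits the second moment by Young's inequality, bounds each piece by an objective error, and absorbs one piece into the descent term. For rule (i), the split $\|\mathbf g-\mathbf h\|^2\le2\|\mathbf g\|^2+2\|\mathbf h\|^2$ avoids the sign problem. However, it doubles $\theta$ in (1.5) and lowers the denominator to $1-\alpha\lambda(2\rho-1)$, so it does not give the stated theorem. From [4] we keep the final step, which telescopes a squared distance and applies strong convexity.

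*Sources of the ideas.* Bounding the variance by the Bregman divergence between snapshot and iterate is an idea from Allen-Zhu's Katyusha method [1]. Hanzely, Kovalev and Richtárik [2] use it for coordinate sampling. Those methods cancel the resulting linear term with a momentum step toward the snapshot. We cancel it by moving the comparison point. Comparison points that mix a minimizer with earlier iterates were used by Zamani and Glineur [10] to study the last iterate of subgradient methods, and the auxiliary final step in our proof is also familiar from last-iterate analyses. We have not seen these ideas combined for VRSSD.

### 1.2. Structure of this document and contributions

Section 2.1 gives the assumptions and the basic result for SSD. Section 2.2 gives the VRSSD theorem and shows that it contains the theorem of [6]. Section 3 checks the sharpness of the new bound on an example. The proofs are in the Appendix.

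The contribution is the proof of Theorem 2.3. It handles both rules together. It has no cross term to estimate, no Young split, no error term to absorb, and no separate lemma for almost sure convergence.

Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. We write $f_e(\mathbf x)=f(\mathbf x)-f_*$, where $f_*$ is the minimum value. Initial points are arbitrary and deterministic.

## 2. Main results

### 2.1. SSD

**Assumptions 2.1.** Each result uses some of the following conditions, labeled as in [6].

- **(A0)** The $d\times\ell$ matrices drawn at different steps are independent. Each satisfies $\mathbb E\,\mathbf P\mathbf P^\top=\mathbf I_d$ and $\mathbf P^\top\mathbf P=\rho\,\mathbf I_\ell$, with $\rho=d/\ell\ge1$.
- **(A1)** $f$ is differentiable and $\nabla f$ is $\lambda$-Lipschitz.
- **(A2)** $f$ has a minimizer.
- **(A3)** The Polyak–Łojasiewicz inequality $\|\nabla f(\mathbf x)\|^2\ge2\gamma f_e(\mathbf x)$ holds for all $\mathbf x$, with $0<\gamma\le\lambda$.
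- **(A3′)** $f$ is $\gamma$-strongly convex, with $0<\gamma\le\lambda$.

Recall that (A3′) implies (A2) and (A3), and that the unique minimizer then satisfies

$$
\|\mathbf x-\mathbf x_*\|^2\le 2f_e(\mathbf x)/\gamma . \tag{2.1}
$$

**Theorem 2.2 (Convergence of SSD).** *Assume (A0)–(A3) and $0<\alpha<2/(\lambda\rho)$. Put $\omega=1-\alpha\gamma(2-\alpha\lambda\rho)\in[0,1)$. The iterates (1.2) satisfy*

$$
\mathbb E f_e(\mathbf x_k)\le\omega^k f_e(\mathbf x_0),
$$

*and $f(\mathbf x_k)\to f_*$ in $L^1$ and almost surely. Under (A3′), also $\mathbf x_k\to\mathbf x_*$ almost surely.*

The choice $\alpha=1/(\lambda\rho)$ gives $\omega=1-\ell\gamma/(d\lambda)$, so this covers Theorem 2.2 and Corollary 2.3 of [6]. The contraction is the standard Polyak–Łojasiewicz calculation [5], also used in [6]. For this result we shorten only the passage to almost sure convergence.

### 2.2. Variance Reduced Stochastic Subspace Descent (VRSSD)

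**Algorithm 2.1 (VRSSD with Option 2 of [6]).** The inputs are a step size $\alpha$, an integer $m\ge1$, and a point $\tilde{\mathbf x}_0$. For each epoch $s=1,2,\dots$:

1. Set $\mathbf x_{s,0}=\tilde{\mathbf x}_{s-1}$ and $\mathbf h=\nabla f(\tilde{\mathbf x}_{s-1})$.
2. For $k=1,\dots,m$, draw a new matrix $\mathbf P$ and set $\mathbf x_{s,k}=\mathbf x_{s,k-1}-\alpha\mathbf v$, where $\mathbf v$ is given by (1.3) with $\mathbf g=\nabla f(\mathbf x_{s,k-1})$.
3. Draw $J_s$ uniformly from $\{1,\dots,m\}$, independently of all other draws, and set $\tilde{\mathbf x}_s=\mathbf x_{s,J_s}$.

**Theorem 2.3 (Linear and a.s. convergence of VRSSD).** *Assume (A0), (A1), (A3′) and $0<\alpha\le1/(\lambda\rho)$. Run Algorithm 2.1 with either rule in (1.4). Then*

$$
0\le\mathbb E f_e(\tilde{\mathbf x}_s)\le q^s f_e(\tilde{\mathbf x}_0),
\qquad
q=\theta+\frac{(1-\theta)^2}{\alpha\gamma m}.
$$

*If $q<1$, then $\tilde{\mathbf x}_s\to\mathbf x_*$ almost surely.*

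Since $0\le\theta<1$, whenever $\alpha\lambda\rho<1$ we have

$$
q\le\theta+\frac1{\alpha\gamma m}=(1-\alpha\lambda\rho)\,\beta<\beta .
$$

Thus Theorem 2.3 contains both parts of [6, Theorem 2.7], with a strictly smaller factor and without the restriction $\rho>2$. It also permits longer steps. Under rule (i), condition (1.5) forces $\alpha\lambda(2\rho-1)<1$, whereas $q<1$ holds for every $\alpha\le1/(\lambda\rho)$ once $\alpha\gamma m>1-\theta$.

**Remark 1 (Rule (ii) without convexity).** The proof of Theorem 2.2 uses only two properties of the direction: $\mathbb E\mathbf v=\mathbf g$ and $\mathbb E\|\mathbf v\|^2\le\rho\|\mathbf g\|^2$. Rule (ii) has both. Under the hypotheses of Theorem 2.2, each of its inner steps therefore contracts the expected error by $\omega$. If the last iterate is taken as the snapshot (Option 1 of [6]), the factor per epoch is $\omega^m$.

The one-step estimate behind Theorem 2.3 also covers SSD for convex functions.

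**Corollary 2.4 (Convergence under convexity).** *Assume (A0)–(A2), and let $f$ be convex with a minimizer $\mathbf x_*$. For $0<\alpha\le1/(\lambda\rho)$, the iterates (1.2) satisfy*

$$
\mathbb E f_e(\mathbf x_k)\le\frac{\|\mathbf x_0-\mathbf x_*\|^2}{2\alpha(k+1)}.
$$

For $\alpha=1/(\lambda\rho)$ and $\|\mathbf x_0-\mathbf x_*\|\le R$, this improves the bound $2\lambda\rho R^2/k$ of [6, Theorem 2.4] by a factor of four. That bound is stated in [6] for all $\alpha<2/(\lambda\rho)$, but it cannot hold as $\alpha\to0$. Its proof there, and its restatement in [7, Theorem 2], take $\alpha=1/(\lambda\rho)$.

## 3. A synthetic example

At the largest permitted step size, the term $\theta$ in $q$ is exact. Take $f(\mathbf x)=\lambda\|\mathbf x\|^2/2$, rule (i), and $\alpha=1/(\lambda\rho)$, so that $\theta=1-1/\rho$. In an epoch starting at $\mathbf x_0\ne\mathbf 0$, identity (A.1) below gives

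$$
\mathbb E\,\mathbf x^+=\theta\mathbf x,
\qquad
\mathbb E\|\mathbf x^+\|^2=\theta^2\|\mathbf x\|^2+\theta(1-\theta)\|\mathbf x-\mathbf x_0\|^2 .
$$

Hence $r_k=\mathbb E f(\mathbf x_k)/f(\mathbf x_0)$ obeys $r_{k+1}=\theta r_k+\theta(1-\theta)(1-2\theta^k)$ with $r_0=1$. The solution is

$$
r_k=\theta+(1-\theta)(1-2k)\theta^k .
$$

The true factor per epoch, $m^{-1}\sum_{k=1}^m r_k$, tends to $\theta$ as $m\to\infty$, and so does $q$.

## 4. Conclusions

Moving the comparison point toward the snapshot reduces both VRSSD guarantees to one averaged inequality and one telescoping sum. It also removes the factor $1/(1-\alpha\lambda\rho)$ from the rate. As in [6], the theory assumes exact directional derivatives. It does not cover rule (i) with last-iterate snapshots, or the sampled approximation to rule (ii) used in the experiments of [6].

## Appendix A. Proofs of main results

For a single step $\mathbf x^+=\mathbf x-\alpha\mathbf v$, expectations are conditional on all earlier draws, so $\mathbf x$, $\mathbf g$, $\mathbf h$ and $\eta$ are fixed. SSD is the case $\eta=0$ of (1.3). The matrices $\mathbf P$ are bounded and $\|\eta\mathbf h\|\le\max(\|\mathbf g\|,\|\mathbf h\|)$. Each iterate is therefore a bounded random vector, and the expectations at each step are finite.

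### Two elementary facts

Put $\mathbf N=\mathbf P\mathbf P^\top-\mathbf I$. By (A0), $(\mathbf P\mathbf P^\top)^2=\rho\,\mathbf P\mathbf P^\top$, so $\mathbb E\mathbf N=\mathbf 0$ and $\mathbb E\mathbf N^2=(\rho-1)\mathbf I$. Since $\mathbf v=\mathbf g+\mathbf N(\mathbf g-\eta\mathbf h)$,

$$
\mathbb E\mathbf v=\mathbf g,
\qquad
\mathbb E\|\mathbf v\|^2=\|\mathbf g\|^2+(\rho-1)\|\mathbf g-\eta\mathbf h\|^2 . \tag{A.1}
$$

Second, a convex $f$ satisfying (A1) obeys the textbook inequality [9, Theorem 2.1.5]

$$
\frac1{2\lambda}\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2
\le f(\mathbf y)-f(\mathbf x)+\nabla f(\mathbf x)^\top(\mathbf x-\mathbf y). \tag{A.2}
$$

To check it, substitute $\mathbf w=\mathbf y+(\nabla f(\mathbf x)-\nabla f(\mathbf y))/\lambda$ into the convexity and smoothness bounds

$$
f(\mathbf x)+\nabla f(\mathbf x)^\top(\mathbf w-\mathbf x)\le f(\mathbf w)\le f(\mathbf y)+\nabla f(\mathbf y)^\top(\mathbf w-\mathbf y)+\tfrac\lambda2\|\mathbf w-\mathbf y\|^2 .
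$$

### Proof of Theorem 2.2

With $\eta=0$, (A.1) gives $\mathbb E\|\mathbf v\|^2=\rho\|\mathbf g\|^2$. By smoothness and then (A3),

$$
\mathbb E f_e(\mathbf x^+)\le f_e(\mathbf x)-\tfrac\alpha2(2-\alpha\lambda\rho)\|\mathbf g\|^2\le\omega f_e(\mathbf x). \tag{A.3}
$$

Iterating gives the rate, and hence convergence in $L^1$. The nonnegative series $\sum_k f_e(\mathbf x_k)$ has finite expectation, so its terms tend to zero almost surely. The last assertion follows from (2.1). ∎

### Proof of Theorem 2.3

Condition on all draws before epoch $s$ and write $\mathbf x_k=\mathbf x_{s,k}$. Then $\mathbf h=\nabla f(\mathbf x_0)$, and the point $\mathbf z=(1-\theta)\mathbf x_*+\theta\mathbf x_0$ is fixed. At each step, (A.1) and $\alpha\lambda\rho\le1$ give

$$
\alpha\lambda\,\mathbb E\|\mathbf v\|^2\le(1-\theta)\|\mathbf g\|^2+\theta\|\mathbf g-\mathbf h\|^2 . \tag{A.4}
$$

Under rule (i), this holds because $\alpha\lambda\le1-\theta$. Under rule (ii), $\mathbf g-\eta\mathbf h$ is the component of $\mathbf g$ orthogonal to $\mathbf h$, so $\mathbb E\|\mathbf v\|^2\le\rho\|\mathbf g\|^2$.

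Average (A.2) at $\mathbf y=\mathbf x_*$ and $\mathbf y=\mathbf x_0$, with weights $1-\theta$ and $\theta$. Since $\nabla f(\mathbf x_*)=\mathbf 0$, the resulting left side is the right side of (A.4) divided by $2\lambda$. Therefore

$$
\tfrac\alpha2\,\mathbb E\|\mathbf v\|^2\le\theta f_e(\mathbf x_0)-f_e(\mathbf x)+\mathbf g^\top(\mathbf x-\mathbf z).
$$

Because $\mathbb E\|\mathbf x^+-\mathbf z\|^2=\|\mathbf x-\mathbf z\|^2-2\alpha\,\mathbf g^\top(\mathbf x-\mathbf z)+\alpha^2\,\mathbb E\|\mathbf v\|^2$, this is the same as

$$
2\alpha\big[f_e(\mathbf x)-\theta f_e(\mathbf x_0)\big]\le\|\mathbf x-\mathbf z\|^2-\mathbb E\|\mathbf x^+-\mathbf z\|^2 . \tag{A.5}
$$

Take expectations and sum over $\mathbf x=\mathbf x_0,\dots,\mathbf x_m$. The step from $\mathbf x_m$ uses an extra independent matrix satisfying (A0) and occurs only in the analysis. The right side telescopes. The first term on the left is $2\alpha(1-\theta)f_e(\mathbf x_0)\ge0$ and can be dropped. Using (2.1),

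$$
2\alpha\sum_{k=1}^m\big[\mathbb E f_e(\mathbf x_k)-\theta f_e(\mathbf x_0)\big]
\le\|\mathbf x_0-\mathbf z\|^2
=(1-\theta)^2\|\mathbf x_0-\mathbf x_*\|^2
\le\frac{2(1-\theta)^2}{\gamma}f_e(\mathbf x_0).
$$

Divide by $2\alpha m$. Since $J_s$ is independent and uniform on $\{1,\dots,m\}$, the conditional expectation of $f_e(\tilde{\mathbf x}_s)$ is at most $q\,f_e(\tilde{\mathbf x}_{s-1})$. The rate follows by induction on $s$.

If $q<1$, the nonnegative series $\sum_s f_e(\tilde{\mathbf x}_s)$ has finite expectation. Its terms thus tend to zero almost surely, and (2.1) gives $\tilde{\mathbf x}_s\to\mathbf x_*$ almost surely. ∎

### Proof of Corollary 2.4

For $\eta=0$, (A.4) holds with $\theta=0$. The derivation of (A.5) did not use strong convexity, so (A.5) holds with $\mathbf z=\mathbf x_*$. Summing it gives $2\alpha\sum_{j=0}^k\mathbb E f_e(\mathbf x_j)\le\|\mathbf x_0-\mathbf x_*\|^2$. The terms of this sum are nonincreasing by the first inequality in (A.3), which does not use (A3). The sum is therefore at least $(k+1)\,\mathbb E f_e(\mathbf x_k)$. ∎
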